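# Minimax Policy Gradient Estimation for Regime-Switching Diffusions with Bounded Drift and Linear Actions: The Critical Dimension Is Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a policy gradient can be estimated from $n$ on-policy episodes of a regime-switching diffusion, when the decision grid has mesh $h\le 1/n$. The state is $d$-dimensional, with unit Brownian noise, periodic coefficients, and a Lipschitz initial density bounded below. Gaussian actions enter the drift through unknown regime-dependent matrices. The rest of the drift and the switching rates are unknown and only assumed bounded. For Lipschitz policy means and running rewards and a $C^2$ terminal reward, an actor-critic estimator has mean absolute error $O(n^{-1/2})$ if $d\le6$ and $O(n^{-4/(d+2)})$ if $d\ge7$. For an explicit policy and reward, no estimator improves either rate. In the same example, $\beta$ bounded spatial derivatives of the drift, without regularity in time, do not restore the rate $n^{-1/2}$ when $d>4\beta+6$.

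## 1 Introduction

Policy gradient (PG) methods improve a randomized policy by estimating the derivative of its expected reward from the trajectories that it generates. With a fixed number of decisions, this is an easy statistical problem. The REINFORCE estimator of Williams (1992) has error of order $n^{-1/2}$ after $n$ episodes, whatever the state space. In continuous time, however, its variance diverges as the mesh $h$ of the decision grid tends to zero (Munos, 2006).

The martingale approach removes this divergence by means of a critic. Building on the exploratory formulation of Wang, Zariphopoulou and Zhou (2020), Jia and Zhou (2022a,b) expressed the gradient through increments of the value function. Zhang, Li and Zhang (2026) extended this theory to Markov regime-switching systems. They identified three errors in the actor direction, caused by the grid, the critic and Monte Carlo sampling, and established consistency of its expectation for an exact critic. This leaves a basic question open. *If the critic must also be learned, can the gradient still be estimated at the rate $n^{-1/2}$ on arbitrarily fine grids?*

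One line of related work studies discretization. Jia, Ouyang and Zhang (2025) prove bias $O(h)$ and bounded variance for the actor direction, given the value function and regular coefficients. Hernandez, Qing, Zhou and Zhu (2026) give convergence bounds for PG updates in which the critic error appears explicitly. A second line is statistical. Mou (2025) analyzes least-squares temporal-difference (TD) learning for elliptic diffusions, and Kallus and Uehara (2020) derive efficiency bounds for PG in discrete time. We know of no minimax rate for the continuous-time gradient.

Closest in technique is the estimation of nonlinear functionals, where the rate $n^{-1/2}$ fails below a smoothness threshold (Bickel and Ritov, 1988; Robins et al., 2008, 2009). From this literature we take random-sign priors and higher-order corrections for an unknown design density. We also use undersmoothing on independent samples (Newey and Robins, 2018) and split the value function across time scales (Romoff et al., 2019).

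The main difficulty is that one observation is an entire path. A path visits a very large number of small cells, so a rough perturbation of the drift usually leaves a trace on each episode. We avoid this by using the drift of a directed polymer in a random environment. Its unnormalized path law averages exactly to Wiener measure, a fact that underlies the second-moment method of Bolthausen (1989). Such a drift can be detected only by comparing episodes, but it changes the response to the control. For the matching upper bound, we construct a critic whose bias is far smaller than its permitted $L^2$ error.

Our results concern periodic systems with unit noise, a bounded unknown drift, and Gaussian actions that enter linearly (Assumption 1). For $h\le1/n$ we attain the error
$$n^{-\min\{1/2,\;4/(d+2)\}},$$
without logarithmic factors. We prove that this rate is optimal for an explicit policy and reward. In that example, $\beta$ bounded spatial derivatives still leave an error of order at least $n^{-(4\beta+4)/(d+4\beta+2)}$. In particular, the answer to the question above is negative for spatially Lipschitz drifts when $d\ge11$. The lower bounds cover all estimators, whether model-free or model-based, and pass to every larger class of models. For $\beta\ge1$ and $d\ge7$ we do not prove a matching upper bound.

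Section 2 states the problem. Section 3 constructs the critic. Section 4 gives a gradient representation and the lower bound, and Section 5 gives the optimal estimator. Section 6 applies the results to the choice of the grid, and Section 7 concludes.

## 2 Problem formulation and Preliminaries

The horizon is $1$, and the decision times are $\mathcal T=\{0,h,\dots,1-h\}$ with $1/h\in\mathbb N$. Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,L\}$ with generator $Q=(q_{ij})$, independent of $X_0$ given $\alpha_0$. Let $W$ be a $d$-dimensional Brownian motion independent of $(X_0,\alpha)$, and write $Z=(X,\alpha)$. For $t\in\mathcal T$ and $s\in[t,t+h)$,
$$dX_s=\big(b(s,Z_s)+B_{\alpha_s}a_t\big)ds+dW_s,\qquad a_t=m(t,Z_t)+\phi\,\dot m(t,Z_t)+\xi_t. \tag{1}$$
The $\xi_t$ are fresh standard Gaussian vectors. The function $m$ is the current policy mean, and $\dot m$ is the direction in which it is varied. The total reward is $G=\int_0^1r(s,Z_s)ds+g(X_1)$. "Periodic" always means $\mathbb Z^d$-periodic in $x$.

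**Assumption 1.** For a fixed constant $\Lambda\ge2L$:

(i) $b$ is Borel and periodic, and $|b|,|B_i|,|q_{ij}|\le\Lambda$;

(ii) $Z_0$ has a density $\mu$ on $[0,1)^d\times\mathcal M$ with $\Lambda^{-1}\le\mu\le\Lambda$, whose periodic extension is $\Lambda$-Lipschitz;

(iii) $r,m,\dot m$ are periodic, bounded by $\Lambda$, and $\Lambda$-Lipschitz in $(t,x)$;

(iv) $g\in C^2(\mathbb R^d)$ has a periodic gradient, and $|g(0)|,|\nabla g|,|\nabla^2g|\le\Lambda$.

Averaging over the action gives the relaxed dynamics
$$dX_s=(\bar b+\phi u)(s,Z_s)\,ds+dW_s,\qquad \bar b=b+Bm,\quad u=B\dot m. \tag{2}$$
Both systems are weakly well posed by Girsanov's theorem. Their laws at $\phi=0$ are denoted by $\mathbb P^h$ and $\mathbb P$. The *policy gradient* $\Psi$ is the derivative at $\phi=0$ of the expected reward under (2). Differentiating the Girsanov density, as in Yang and Kushner (1991), gives
$$\Psi=\mathbb E\Big[G\int_0^1u(s,Z_s)\cdot dW_s\Big]. \tag{3}$$

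The learner knows $m,\dot m,g$ and $\Lambda$, but not $b,B,Q,\mu$ or $r$. It observes the states, regimes, actions and reward rates at the grid points of $n$ independent episodes with law $\mathbb P^h$, including the terminal states. For an integer $\beta\ge0$, define
$$\mathfrak R_\beta(n,h)=\inf_{\widehat\Psi}\ \sup\ \mathbb E^h|\widehat\Psi-\Psi|.$$
The supremum is over the models that satisfy Assumption 1 and $|\nabla_x^kb|\le\Lambda$ for $k\le\beta$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the dimensions, $L$, $\Lambda$ and $\beta$. Note that $|\Psi|\lesssim1$.

**Lemma 1.** For small $h$, the law of the path $Z$ under $\mathbb P^h$ has a density $\mathcal L$ with respect to $\mathbb P$ such that $\mathbb E\mathcal L^2\le e^{Ch}$.

*Proof.* Condition on the path up to $t\in\mathcal T$. Given $\xi_t=\xi$, the drift in (1) exceeds that in (2) by
$$\gamma^\xi_s=B_{\alpha_s}\big(m(t,Z_t)-m(s,Z_s)+\xi\big).$$
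Let $\mathcal E^\xi$ be the corresponding Girsanov exponential, started at $t$. The likelihood ratio $\mathcal L_t$ of this step is the Gaussian average of $\mathcal E^\xi_{t+h}$. Hence
$$\mathcal L_t-1=\int_t^{t+h}\Big\{\gamma_s^0+\int\gamma_s^\xi(\mathcal E_s^\xi-1)\,\mathcal N(d\xi)\Big\}\cdot dW_s .$$
We have $\mathbb E|\gamma_s^0|^2\lesssim h$, $|\gamma^\xi_s|\lesssim1+|\xi|$, and $\mathbb E(\mathcal E_s^\xi-1)^2\le e^{Ch(1+|\xi|^2)}-1$. The conditional second moment of $\mathcal L_t$ is therefore at most $1+Ch^2$. Multiply over the $1/h$ steps. ∎

Let $H_\tau=e^{\tau\Delta/2}$. Fix a smooth even function on $\mathbb R^d$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $S_\kappa$ multiply the Fourier coefficient of index $k\in\mathbb Z^d$ by the value of this function at $k/\kappa$. Both operators act on each regime separately. For periodic $F$, $q\in[1,\infty]$ and each fixed order $k\ge0$, the standard estimates are
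$$\|\nabla^kH_\tau F\|_q\lesssim\tau^{-k/2}\|F\|_q,\qquad \|F-S_\kappa F\|_q\lesssim\kappa^{-k}\|\nabla^kF\|_q. \tag{4}$$
For $\kappa\ge1$, the kernel $K_\kappa(z,z')$ of $S_\kappa$ satisfies $\int|K_\kappa(z,z')|dz'\lesssim1$ and $|K_\kappa|\lesssim\kappa^d$. Set
$$D=\max\{d,6\},\qquad N=n^{1/(D+2)},\qquad p=2D.$$
Thus $N^{-4}=n^{-\min\{1/2,\,4/(d+2)\}}$.

Under $\mathbb P$, let $\rho_t$ be the density of $(X_t \bmod \mathbb Z^d,\alpha_t)$. Let $P_{t,t'}$ be the transition operator and $J$ the value function.

**Lemma 2.** For $\kappa>0$ and $\tau=t'-t>0$:

(i) $C_0^{-1}\le\rho_t\le C_0$ and $\|\rho_t-S_\kappa\rho_t\|_\infty\lesssim\kappa^{-1}$;

(ii) for periodic $F$, we have $\|P_{t,t'}F\|_2+\sqrt\tau\,\|\nabla P_{t,t'}F\|_2\lesssim\|F\|_2$ and
$$\|(I-S_\kappa)P_{t,t'}F\|_2\lesssim\big[(\kappa^2\tau)^{-p}+\kappa^{-2}\tau^{-1/2}\big]\|F\|_2 ;$$

(iii) $J_t=g+\int_t^1H_{s-t}v_s\,ds$ for a periodic $v$ with $|v|\le C_1$.

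The constants $C_0,C_1$ are uniform over the model class.

*Proof.* Given the regime path, $X$ has unit noise and a bounded Borel drift. By Aronson (1968), its transition density over a time $\tau\le1$ lies between $C^{-1}\tau^{-d/2}e^{-C|x-y|^2/\tau}$ and $C\tau^{-d/2}e^{-|x-y|^2/(C\tau)}$. Assumption 1(ii) and $\mathbb P(\alpha_t=i)\ge e^{-\Lambda}/\Lambda$ then give the two bounds on $\rho$.

We use the mild Kolmogorov equations, which extend from smooth to bounded Borel drifts by approximation:
$$P_{t,t'}F=H_\tau F+\int_t^{t'}H_{s-t}(\bar b_s\cdot\nabla+Q)P_{s,t'}F\,ds,$$
$$\rho_t=H_t\mu+\int_0^tH_{t-s}\big(Q^\top\rho_s-\operatorname{div}(\bar b_s\rho_s)\big)ds .$$
By (4), $(I-S_\kappa)H_\sigma$ has norm $O((1+\kappa^2\sigma)^{-p})$ on $L^q$. The second equation therefore gives
$$\|\rho_t-S_\kappa\rho_t\|_\infty\lesssim\kappa^{-1}+\int_0^1\sigma^{-1/2}(1+\kappa^2\sigma)^{-p}d\sigma\lesssim\kappa^{-1}.$$
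The first equation and the singular Grönwall inequality give the first estimate in (ii), both in $L^2$ and in $L^\infty$. Substituting it back gives the second estimate, because
$$\int_0^\tau(1+\kappa^2\sigma)^{-p}(\tau-\sigma)^{-1/2}d\sigma\lesssim\kappa^{-2}\tau^{-1/2}.$$

Finally, $J_t-g=\int_t^1P_{t,s}v^0_s\,ds$, where $v^0=r+\bar b\cdot\nabla g+\frac12\Delta g$ is bounded and periodic. Hence $J-g$ and its gradient are bounded, and (iii) holds with $v=v^0+(\bar b\cdot\nabla+Q)(J-g)$. ∎

## 3 Multiscale Policy Evaluation under regime-switching

In this section the episodes have the relaxed law $\mathbb P$, the number $n$ is large, and $h\le1/n$. A *batch* is a fresh set of $\lfloor n/17\rfloor$ episodes.

### 3.1 Multi-step TD increments

Define the observed return and its conditional mean by
$$G_t=h\sum_{s\in\mathcal T,\,s\ge t}r(s,Z_s)+g(X_1),\qquad J^h(t,z)=\mathbb E[G_t\mid Z_t=z].$$
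Assumption 1(iii) gives $|J^h-J|\lesssim\sqrt h$. For periodic functions, put $\langle f,f'\rangle=h\sum_{t\in\mathcal T}\sum_i\int_{[0,1)^d}ff'\,dx$, with norm $\|\cdot\|$.

Fix a countable set of smooth periodic functions $v$ with $|v|\le C_1$, containing $0$ and $L^1$-dense among all functions with this bound. The critic class $\mathcal J$ consists of the corresponding functions $g+\int_t^1H_{s-t}v_s\,ds$. By Lemma 2(iii), $J$ is a uniform limit of members of $\mathcal J$.

For $f\in\mathcal J$ and grid times $t'\le t''\le1$, consider the TD increment
$$Y(t',t'')=f(t'',Z_{t''})-f(t',Z_{t'})+h\sum_{t'\le s<t''}r(s,Z_s).$$
The functions $\nabla f$, $(\partial_t+\frac12\Delta)f$ and $f-g$ are bounded. By Itô's formula, $f(s,Z_s)$ has a bounded drift, and its Brownian and switching martingales have bounded predictable variation densities. Thus
$$|\mathbb E[Y(t',t'')\mid\mathcal F_{t'}]|+\mathbb E[Y(t',t'')^2\mid\mathcal F_{t'}]\lesssim t''-t'. \tag{5}$$
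The error $w=J^h-f$ is periodic and vanishes at time $1$. It satisfies
$$\mathbb E[Y(t',t'')\mid\mathcal F_{t'}]=(w_{t'}-P_{t',t''}w_{t''})(Z_{t'}). \tag{6}$$

### 3.2 The correction step

We split the future into dyadic windows and regress each window at its own spatial resolution. Choose a positive multiple $\tau_0<1$ of $h$, and let $\tau_j=2^j\tau_0$ for all $j\ge0$ such that $\tau_j<1$. Choose cutoffs $\kappa_j\ge1$ and a nondecreasing sequence $\chi_j\in\{0,1\}$. Put $Y_{j,t}=Y(t+\tau_j,t+2\tau_j)$, where times beyond $1$ are replaced by $1$.

Let $\widehat{\mathbb E}_1,\widehat{\mathbb E}_2,\widehat{\mathbb E}_3$ denote averages over three batches. Let $\hat\rho(t,z)$ be $\widehat{\mathbb E}_1K_N(z,Z_t)$, clipped to $[C_0^{-1},C_0]$, and put
$$A_j(t,z)=\widehat{\mathbb E}_2[Y_{j,t}K_{\kappa_j}(z,Z_t)],\qquad R_j(t,z)=\widehat{\mathbb E}_3K_{\kappa_j}(z,Z_t).$$
The corrected critic is
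$$f^+=f+\sum_j\frac{A_j}{\hat\rho}\Big[1+\chi_j\Big(1-\frac{R_j}{\hat\rho}\Big)\Big]. \tag{7}$$
When $\chi_j=1$, the bracket cancels the first-order effect of the error in $\hat\rho$.

**Lemma 3.** Fix $f\in\mathcal J$ and put $E=\|J^h-f\|$. Let $\bar f$ be the conditional mean of $f^+$ given the first batch. Define
$$\mathfrak b=\tau_0+\frac E{N^2}+\sum_j(\tau_j\wedge E)\Big[(\kappa_j^2\tau_j)^{-p}+\kappa_j^{-2}\tau_j^{-1/2}+\kappa_j^{-\chi_j}\big(\kappa_j^{-1}+N^{-1}\big)\Big],$$
$$\mathfrak v=\sum_j\Big[\frac{\tau_j\kappa_j^D}{n}+\chi_j\frac{\tau_j\kappa_j^{2D}}{n^2}\Big]^{1/2}.$$
Then, for every deterministic periodic $\omega$ with $|\omega|\le1$,
$$\mathbb E\|\bar f-J^h\|^2\lesssim\mathfrak b^2,\qquad \mathbb E\|f^+-\bar f\|^2\lesssim\mathfrak v^2,\qquad \mathbb E\langle\omega,f^+-\bar f\rangle^2\lesssim\frac{1+\mathfrak v^2}n .$$

*Proof.* **Step 1. The regression functions.** Let $F_j(t,z)=\mathbb E[Y_{j,t}\mid Z_t=z]$. By (6),
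$$F_j(t,\cdot)=P_{t,t+\tau_j}\big(w_{t+\tau_j}-P_{t+\tau_j,t+2\tau_j}w_{t+2\tau_j}\big),$$
which vanishes if $t+\tau_j\ge1$. The sum over $j$ telescopes. Hence (5) and Lemma 2(ii) give
$$\Big|w-\sum_jF_j\Big|\lesssim\tau_0,\qquad\Big\|\sum_{j:\chi_j=1}F_j\Big\|\lesssim E. \tag{8}$$
The function in parentheses has norm $O(\tau_j\wedge E)$. Lemma 2(ii) therefore yields
$$\begin{aligned}\|F_j\|+\sqrt{\tau_j}\,\|\nabla F_j\|&\lesssim\tau_j\wedge E,\\ \|F_j-S_{\kappa_j/4}F_j\|&\lesssim(\tau_j\wedge E)\big[(\kappa_j^2\tau_j)^{-p}+\kappa_j^{-2}\tau_j^{-1/2}\big].\end{aligned} \tag{9}$$

**Step 2. A commutator.** We claim that
$$\|S_\kappa(F\rho)-FS_\kappa\rho\|\lesssim\|F-S_{\kappa/4}F\|+\kappa^{-2}\|\nabla F\|. \tag{10}$$
Put $F'=S_{\kappa/4}F$ and $\rho'=S_{\kappa/4}\rho$. The expression inside the left norm is bilinear in $(F,\rho)$. The pair $(F-F',\rho)$ contributes the first term on the right, since $\rho$ is bounded. The pair $(F',\rho')$ contributes zero, since $F'\rho'$ and $\rho'$ have frequencies at most $\kappa$. The remaining pair contributes
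$$\int K_\kappa(z,z')\big(F'(z')-F'(z)\big)(\rho-\rho')(z')\,dz'.$$
The kernel has first absolute moment $O(\kappa^{-1})$, and $\|\rho-\rho'\|_\infty\lesssim\kappa^{-1}$ by Lemma 2(i). This proves (10).

**Step 3. The bias.** Put $\theta=1-\rho/\hat\rho$ and $\theta_j=1-S_{\kappa_j}\rho/\hat\rho$. Both are bounded, and $|\theta_j-\theta|\lesssim\kappa_j^{-1}$. Lemma 2(i) and the fourth-moment formula for an average give, pointwise,
$$\mathbb E\theta^4\lesssim N^{-4}+(N^d/n)^2+(N^d/n)^3\lesssim N^{-4}.$$
Since $\mathbb EA_j=S_{\kappa_j}(F_j\rho)$ and $\mathbb ER_j=S_{\kappa_j}\rho$, the conditional mean of the $j$th summand in (7) is
$$F_j-F_j\theta_j^{1+\chi_j}+\frac{1+\chi_j\theta_j}{\hat\rho}\big(S_{\kappa_j}(F_j\rho)-F_jS_{\kappa_j}\rho\big).$$
The last term is controlled by (9) and (10). If $\chi_j=0$, the middle term has root mean square norm $O(\|F_j\|(\kappa_j^{-1}+N^{-1}))$. If $\chi_j=1$, write
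$$\theta_j^2=\theta^2+O\big(\kappa_j^{-1}(|\theta|+\kappa_j^{-1})\big).$$
The remainder gives the corresponding term of $\mathfrak b$. By (8), the terms $F_j\theta^2$ together contribute $O(EN^{-2})$. The first estimate in (8) completes the bias bound.

**Step 4. The fluctuations.** Condition on $\hat\rho$, and let $A_j^\circ,R_j^\circ$ be the centered versions of $A_j,R_j$. Since $|\mathbb EA_j|\lesssim\tau_j$, the centered $j$th summand is a combination of
$$A_j^\circ,\qquad \chi_j\tau_jR_j^\circ,\qquad \chi_jA_j^\circ R_j^\circ$$
with bounded coefficient functions. By (5), pointwise,
$$\mathbb E(A_j^\circ)^2\lesssim\tau_j\kappa_j^d/n,\qquad \mathbb E(R_j^\circ)^2\lesssim\kappa_j^d/n.$$
Independence of the batches and Minkowski's inequality prove the second assertion.

For the third, fix $t$ and integrate in $z$ against a bounded function $\omega'$. The term $A_j^\circ$ gives a centered average of $Y_{j,t}S_{\kappa_j}\omega'(Z_t)$, with variance $O(\tau_j/n)$. The term $\tau_jR_j^\circ$ obeys the same bound. The product gives a degenerate two-sample U-statistic, obtained by centering the kernel
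$$Y_{j,t}\int\omega'(z)K_{\kappa_j}(z,Z_t)K_{\kappa_j}(z,Z'_t)\,dz$$
in each of its two independent episodes. By Young's inequality, this kernel has second moment $O(\tau_j\kappa_j^d)$. The statistic thus has variance $O(\tau_j\kappa_j^d/n^2)$. Apply Minkowski's inequality in $t$ and $j$, and use $\sum_j\sqrt{\tau_j}\lesssim1$. ∎

### 3.3 A nearly unbiased critic

**Theorem 1 (Undersmoothed critic).** Under Assumption 1, with $h\le1/n$ and $n$ large, fifteen relaxed batches yield a critic $\widetilde J$ such that $\widetilde J-g$ is periodic and
$$\mathbb E\|\widetilde J-J^h\|^2\lesssim nN^{-8},\qquad \mathbb E\langle\omega,\widetilde J-J^h\rangle^2\lesssim N^{-8}$$
for every deterministic periodic $\omega$ with $|\omega|\le1$.

*Proof.* **Step 1. A pilot critic.** Use the parameters
$$\tau_0\in[N^{-2},2N^{-2}],\qquad\kappa_j=N(N^2\tau_j)^{-1/5},\qquad\chi_j=0. \tag{11}$$
Write $y_j=N^2\tau_j\ge1$. Since $n=N^{D+2}$ and $D\ge6$,
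$$\mathfrak v=N^{-2}\sum_jy_j^{(1-D/5)/2}\lesssim N^{-2},$$
$$\mathfrak b\lesssim N^{-2}+\sum_j\Big[N^{-2}y_j^{1-3p/5}+\frac EN\big(y_j^{-1/10}+y_j^{1/5}\big)\Big]\lesssim N^{-2}+EN^{-3/5}.$$
Replace $f^+$ by the first element of $\mathcal J$ whose distance to $f^+$ is within $N^{-2}$ of the infimum. Its distance to $J^h$ is at most $2\|f^+-J^h\|+O(\sqrt h+N^{-2})$.

Start from $f=g$, for which $E\lesssim1$, and perform four such rounds. The result is a pilot $f\in\mathcal J$ with $\mathbb E\|J^h-f\|^2\lesssim N^{-4}$.

**Step 2. The final correction.** Let $\widetilde J=f^+$, without projection, where now
$$\begin{gathered}\tau_0\in[N^{-4},2N^{-4}],\qquad\chi_j=\mathbf 1\{\tau_j>N^{-3}\},\qquad\kappa_j=\kappa_j'\vee\kappa_j'',\\ \kappa_j'=N^2(N^4\tau_j)^{-(D-1)/(2D)},\qquad\kappa_j''=N^{3/2}(1+N^2\tau_j)^{-1/5}.\end{gathered} \tag{12}$$
Apply Lemma 3 conditionally on $f$. By Minkowski's inequality, we may replace $E$ by $N^{-2}$ in $\mathfrak b$, up to a constant. Drop the index $j$ and write $y=N^2\tau$. Then
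$$\tau(\kappa'^2\tau)^{-p}=N^{-4}(N^4\tau)^{-1},$$
$$(\tau\wedge N^{-2})\,\kappa''^{-2}\tau^{-1/2}\lesssim N^{-4}\min\{y^{1/2},y^{-1/10}\}.$$
Both dyadic sums are $O(N^{-4})$. Moreover, $\kappa\gtrsim N^{11/10}$. The last term of $\mathfrak b$ therefore contributes $O(N^{-3}N^{-1})$ over $\tau\le N^{-3}$ and $O(N^{-41/10}\log N)$ over $\tau>N^{-3}$. The total bias is $O(N^{-4})$.

For the variance, direct substitution gives
$$\frac{\tau\kappa'^D}n=N^{D-6}(N^4\tau)^{-(D-3)/2},\qquad \frac{\tau\kappa'^{2D}}{n^2}=N^{D-6}(N^3\tau)^{2-D},$$
$$\frac{\tau\kappa''^D}n=N^{D/2-4}\frac y{(1+y)^{D/5}},\qquad \frac{\tau\kappa''^{2D}}{n^2}=N^{D-6}\frac y{(1+y)^{2D/5}} .$$
The second expression occurs only when $N^3\tau>1$. The square roots of all four expressions are thus summable geometrically, and $\mathfrak v^2\lesssim N^{D-6}=nN^{-8}$. Since $nN^{-8}\ge1$, Lemma 3 gives both assertions. ∎

*Remark.* Minimizing the martingale loss amounts to minimizing an $L^2$ error of the critic. Theorem 1 has a different aim. It lets the $L^2$ bound diverge when $d\ge7$, in order to reduce the bias.

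## 4 Policy Gradient and its statistical limit

### 4.1 A representation with a baseline

For a critic $f$ such that $f-g$ is bounded and periodic, define the actor direction
$$\mathcal D(f,u)=\sum_{t\in\mathcal T}\big(G_t-f(t,Z_t)\big)\,u(t,Z_t)\cdot(X_{t+h}-X_t). \tag{13}$$

**Proposition 2.** Let $\hat u=\widehat B\dot m$ for fixed matrices with $|\widehat B_i|\le\Lambda$, and let $\Psi(\hat u)$ be (3) with $\hat u$ in place of $u$. There is a deterministic periodic $\omega$, with $|\omega|\lesssim1$ and independent of $f$, such that
$$\mathbb E\mathcal D(f,\hat u)=\Psi(\hat u)+\langle\omega,J^h-f\rangle+O(\sqrt h),\qquad \mathbb E\mathcal D(f,\hat u)^2\lesssim1+\|J^h-f\|^2 .$$

*Proof.* Put $M_t=\mathbb E[G_0\mid\mathcal F_t]$, so that $G_t-J^h(t,Z_t)=M_1-M_t$. First take $f=J^h$, and split each state increment into its Brownian and drift parts.

The Brownian parts have total mean $\mathbb E[G_0\sum_t\hat u(t,Z_t)\cdot(W_{t+h}-W_t)]$. This is $\Psi(\hat u)+O(\sqrt h)$ by Assumption 1(iii). Each drift part is $\mathcal F_{t+h}$-measurable and $O(h)$. Their total mean is therefore bounded in absolute value by $Ch\sum_t\mathbb E|M_{t+h}-M_t|\lesssim\sqrt h$.

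For the second moment, put $I_t=\hat u(t,Z_t)\cdot(X_{t+h}-X_t)$ and write
$$\mathcal D(J^h,\hat u)=M_1\sum_tI_t-\sum_tM_tI_t.$$
The first term is a product of two variables bounded in $L^4$. The second is bounded in $L^2$ by the Itô isometry and the bound on the drift.

For general $f$, we add $\sum_t(J^h-f)(t,Z_t)I_t$. Its second moment is $O(\|J^h-f\|^2)$, since $\rho\le C_0$. Its mean is $\langle\omega,J^h-f\rangle$, where $\omega(t,z)=\rho_t(z)\mathbb E[I_t\mid Z_t=z]/h$. ∎

### 4.2 Drifts that single episodes do not reveal

The *benchmark problem* has a scalar action and
$$m=0,\qquad\dot m=1,\qquad g(x)=x^1. \tag{14}$$
Thus the policy is $\mathcal N(\phi,1)$, and the reward is the first coordinate of the final state.

In this subsection we take $r=0$ and $B_i=\mathsf e_1$, the first unit vector. The drift will not depend on the regime. The chain will have a fixed law with a uniform initial regime, and will be independent of $X$, so it can be ignored.

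By (3), $\Psi=\mathbb E[(X_1^1-X_0^1)W_1^1]$. Squaring the identity $X^1_1-X^1_0-W^1_1=\int_0^1b^1dt$ gives
$$2\Psi=1+\mathbb E(X_1^1-X_0^1)^2-\mathcal V(b),\qquad \mathcal V(b):=\mathbb E\Big(\int_0^1b^1(t,X_t)\,dt\Big)^2. \tag{15}$$
The middle term can be estimated by a sample mean. We therefore look for drifts that have a large $\mathcal V(b)$ and cannot be distinguished from zero.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\Delta\psi|\le1$. Let $1/\varepsilon\in\mathbb N$, $\lambda\ge1$ and $0<\eta\le1/2$, with $\lambda\varepsilon^2\le1$, and put $\delta=\eta\varepsilon$. Let $t_\ell=\ell\lambda\varepsilon^2$ for $1\le\ell\le\ell_*:=\lfloor1/(\lambda\varepsilon^2)\rfloor$. Given signs $\varsigma=(\varsigma_{\ell\nu})$, define periodic functions by
$$V_\ell(x)=\delta\sum_{\nu\in\{0,\dots,1/\varepsilon-1\}^d}\varsigma_{\ell\nu}\,(\Delta\psi)(x/\varepsilon-\nu),\qquad x\in[0,1)^d. \tag{16}$$

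**Lemma 4.** Let $\Theta$ start from $1$ and follow the heat flow on $[0,1]$. At no more than $\varepsilon^{-2}$ times, spaced $\lambda\varepsilon^2$ apart, multiply it by a factor $(1+V)(1+V')$. Here each $V$ has the form (16), and each $V'$ has this form or is zero. For small $\eta$,
$$\|\nabla^{k+1}\log\Theta\|_\infty\le C\eta\varepsilon^{-k},\qquad0\le k\le\beta .$$
If the latest factor was applied a time $\sigma$ ago, then, with its $V$ and $V'$,
$$\|\nabla\log\Theta-\nabla H_\sigma(V+V')\|_\infty\le C\eta(\lambda^{-3/2}+\eta).$$
Neither $C$ nor the threshold for $\eta$ depends on $\varepsilon$, $\lambda$ or the signs.

*Proof.* Write the logarithm of a factor as $V+V'+U$. Then $\|\nabla^kU\|_\infty\lesssim\delta^2\varepsilon^{-k}$. If the factors are applied at times $s_\ell$, Duhamel's formula for $\log\Theta$ gives
$$\nabla\log\Theta_t=\sum_{s_\ell\le t}\nabla H_{t-s_\ell}(V_\ell+V'_\ell+U_\ell)+\frac12\int_0^t\nabla H_{t-s}|\nabla\log\Theta_s|^2ds. \tag{17}$$
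Each $V$ is the Laplacian of a function whose $k$th derivatives are $O(\delta\varepsilon^{2-k})$. Hence (4) implies
$$\|\nabla^{k+1}H_\sigma V\|_\infty\lesssim\eta\varepsilon^{-k}(1+\sigma/\varepsilon^2)^{-3/2},$$
$$\|\nabla^{k+1}H_\sigma U\|_\infty\lesssim\eta^2\varepsilon^{1-k}(1+\sigma/\varepsilon^2)^{-1/2}.$$
Consider the $k$th derivatives of the sum in (17). The latest $V+V'$ contributes $O(\eta\varepsilon^{-k})$. The earlier ones together contribute $O(\eta\lambda^{-3/2}\varepsilon^{-k})$, and the $U_\ell$ together contribute $O(\eta^2\varepsilon^{-k})$.

The integral in (17) is continuous in $t$ and starts at zero. As long as its supremum norm is at most $\eta$, we have $|\nabla\log\Theta|\lesssim\eta$, so this norm is in fact $O(\eta^2)$. For small $\eta$, it is therefore $O(\eta^2)$ on all of $[0,1]$. This proves the case $k=0$ and the second assertion.

For $k\ge1$, let $m_k=\sup_t\|\nabla^{k+1}\log\Theta_t\|_\infty$, which is finite. Leibniz's rule and induction give $m_k\le C\eta\varepsilon^{-k}+C\eta m_k$. The last term can be absorbed for small $\eta$. ∎

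Let $\mathbb P_0$ be the law of Brownian motion started uniformly on $[0,1)^d$. Define the polymer law by
$$\Gamma_\varsigma=\prod_\ell\big(1+V_\ell(X_{t_\ell})\big),\qquad z_\varsigma=\mathbb E_0\Gamma_\varsigma,\qquad d\mathbb P_\varsigma=z_\varsigma^{-1}\Gamma_\varsigma\,d\mathbb P_0 .$$
Put $\Theta_\varsigma(t,x)=\mathbb E_0[\prod_{t_\ell>t}(1+V_\ell(X_{t_\ell}))\mid X_t=x]$. The martingale $\mathbb E_0[\Gamma_\varsigma\mid\mathcal F_t]$ has stochastic logarithm $\int\nabla\log\Theta_\varsigma\cdot dX$. By Girsanov's theorem, $\mathbb P_\varsigma$ is the relaxed law with drift
$$b_\varsigma=\nabla\log\Theta_\varsigma$$
and initial state density $\Theta_\varsigma(0,\cdot)/z_\varsigma$. Lemma 4, applied backward in time, shows that this model belongs to the class defining $\mathfrak R_\beta$ whenever $\eta\varepsilon^{-\beta}$ is small enough.

**Lemma 5 (Separation).** There are constants $\lambda\ge1$ and $c_1>0$ such that $\mathcal V(b_\varsigma)\ge c_1\delta^2$ for all small $\eta$ and $\varepsilon$ and all signs.

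*Proof.* Write $b=b_\varsigma$ and $w(t,x)=\mathbb E_\varsigma[\int_t^1b^1ds\mid X_t=x]$. Between the times $t_\ell$,
$$\partial_tw+\tfrac12\Delta w+b\cdot\nabla w=-b^1. \tag{18}$$
Itô's formula gives $\int_0^1b^1dt=w(0,X_0)+\int_0^1\nabla w\cdot dW$. By Lemma 2(i), it follows that $\mathcal V(b)\gtrsim\|\nabla w\|_{L^2(dt\,dx)}^2$.

Choose a nonnegative $\vartheta\in C_c^\infty(0,1)$ with integral one, and put
$$\zeta(t,x)=\sum_\ell\vartheta\big((t_\ell-t)/\varepsilon^2\big)V_\ell(x).$$
Test (18) against $\partial_1\zeta$, using $\iint\partial_tw\,\partial_1\zeta=\iint\partial_1w\,\partial_t\zeta$ and integrating the Laplacian by parts once. This gives
$$\Big|\iint b^1\partial_1\zeta\Big|\lesssim\delta\varepsilon^{-2}\|\nabla w\|_{L^2(dt\,dx)}. \tag{19}$$

By scaling, $\|\partial_1V_\ell\|_2\asymp\eta$ and $\|\nabla\partial_1V_\ell\|_2\asymp\eta/\varepsilon$. Jensen's inequality for the Fourier coefficients then gives $\int\partial_1V_\ell\,H_\sigma\partial_1V_\ell\ge c\eta^2$ for $\sigma\le\varepsilon^2$. By the second assertion of Lemma 4,
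$$\iint b^1\partial_1\zeta\ge\ell_*\varepsilon^2\eta^2\big(c-C(\lambda^{-3/2}+\eta)\big).$$
Fix $\lambda$ large and then take $\eta$ small. Since $\ell_*\varepsilon^2\ge1/(2\lambda)$, the right side is at least a constant times $\eta^2$. Now (19) yields $\|\nabla w\|_{L^2(dt\,dx)}\gtrsim\eta^2\varepsilon^2/\delta=\delta$. ∎

**Lemma 6 (Indistinguishability).** Give $\varsigma$ a prior probability proportional to $z_\varsigma^n$, and let $\overline{\mathbb P}$ be the resulting mixture of the laws $\mathbb P_\varsigma^{\otimes n}$. For small $\eta$,
$$1+\chi^2(\overline{\mathbb P}\,\|\,\mathbb P_0^{\otimes n})\le\exp\big(Cn^2\delta^4\varepsilon^{d-2}\big).$$

*Proof.* Let $\mathbf E$ denote expectation over independent uniform signs. For every path, $\mathbf E\Gamma_\varsigma=1$. Hence $\mathbf Ez_\varsigma^n\ge1$ by Jensen's inequality. The mixture has density $\mathbf E[\Gamma_\varsigma^{\otimes n}]/\mathbf Ez_\varsigma^n$, so
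$$1+\chi^2\le\mathbf E\big(\mathbb E_0[\Gamma_\varsigma\Gamma_{\varsigma'}]\big)^n,$$
where $\varsigma'$ is an independent copy of $\varsigma$, with functions $V'_\ell$.

Let $\varrho_\ell$ be the probability density of $X_{t_\ell}\bmod\mathbb Z^d$ when $\mathbb P_0$ is tilted by the factors of $\Gamma_\varsigma\Gamma_{\varsigma'}$ with index below $\ell$. Then
$$\mathbb E_0[\Gamma_\varsigma\Gamma_{\varsigma'}]=\prod_\ell(1+T_\ell),\qquad T_\ell=\int\varrho_\ell\,(V_\ell+V_\ell'+V_\ell V_\ell')\,dx .$$
The density $\varrho_\ell$ depends only on earlier signs. By Lemma 4, $|\nabla\log\varrho_\ell|\lesssim\eta$. Thus $\varrho_\ell\lesssim1$, and it oscillates by $O(\delta)$ on each cell of side $\varepsilon$.

The functions $V_\ell$ and $V'_\ell$ integrate to zero on each cell. Every cell therefore contributes $O(\delta^2\varepsilon^d)$ to $T_\ell$. Given the earlier signs, these $\varepsilon^{-d}$ contributions are independent and centered. Hoeffding's lemma bounds the conditional mean of $(1+T_\ell)^n\le e^{nT_\ell}$ by $\exp(Cn^2\delta^4\varepsilon^d)$. Multiply over the $\ell_*\le\varepsilon^{-2}$ indices. ∎

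### 4.3 The lower bound

**Theorem 3 (Minimax lower bound).** For the benchmark problem (14), every integer $\beta\ge0$, and all $n\ge1$ and $h\le1/n$,
$$\mathfrak R_\beta(n,h)\gtrsim n^{-1/2}+n^{-(4\beta+4)/(d+4\beta+2)} .$$

*Proof.* **Step 1. The first term.** Take $b=0$, $r=0$, and $B_i=\mathsf e_1$ or $B_i=(1+n^{-1/2})\mathsf e_1$. The two gradients differ by $n^{-1/2}$. By Girsanov's theorem, the Kullback–Leibler divergence between the samples is at most $1/2$. Le Cam's two-point inequality gives the first term. It remains to treat $d>4\beta+6$ and large $n$.

**Step 2. Relaxed paths.** Choose
$$\varepsilon^{-1}=\big\lceil n^{2/(d+4\beta+2)}\big\rceil,\qquad\eta=c_0\varepsilon^\beta .$$
Then $n^2\delta^4\varepsilon^{d-2}\le c_0^4$. For a small constant $c_0$, all the models are admissible, and Lemma 6 bounds the total variation distance between $\overline{\mathbb P}$ and $\mathbb P_0^{\otimes n}$ by $1/4$. Moreover,
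$$\delta^2\asymp n^{-(4\beta+4)/(d+4\beta+2)},\qquad n\delta^4\to\infty.$$

Let $\widehat\Psi$ be any randomized estimator based on $n$ relaxed paths. Following (15), put
$$\widehat{\mathcal V}=1+\widehat{\mathbb E}(X_1^1-X_0^1)^2-2\widehat\Psi,$$
where $\widehat{\mathbb E}$ is the sample mean. Reject $b=0$ when $\widehat{\mathcal V}>c_1\delta^2/2$. The error probabilities of this test under $\mathbb P_0^{\otimes n}$ and $\overline{\mathbb P}$ sum to at least $3/4$. Hence it errs with probability at least $3/8$ under $\mathbb P_0$ or under some $\mathbb P_\varsigma$.

By Lemma 5, an error implies $|\widehat{\mathcal V}-\mathcal V(b)|\ge c_1\delta^2/2$. The sample mean deviates by $c_1\delta^2/4$ with probability $O(1/(n\delta^4))$. For large $n$, the event
$$\mathcal A=\{|\widehat\Psi-\Psi|\ge c_1\delta^2/8\}$$
therefore has probability at least $1/4$ under one of these models.

**Step 3. Sampled actions.** Given a relaxed path, draw independent artificial actions
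$$a_t\sim\mathcal N\Big(\frac{X^1_{t+h}-X^1_t}{1+h},\ \frac1{1+h}\Big).$$
This rule does not use the model. Let $\mathbb Q$ be the resulting joint law of path and actions. We show that $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^h)\lesssim h$.

Put $\widetilde W=X-X_0-\int_0^\cdot b\,ds$. Each drift used in Step 2 is Lipschitz in $x$, so $X$ and $(X_0,\widetilde W)$ determine each other. Under $\mathbb Q$, the process $\widetilde W$ is a Brownian motion. Under $\mathbb P^h$, its law differs only in that the grid increments of $\widetilde W^1$ have variance $h+h^2$. This contributes $O(h^2)$ per step to the divergence.

Under $\mathbb P^h$, the actions given the path are independent Gaussians with mean $(\widetilde W^1_{t+h}-\widetilde W^1_t)/(1+h)$ and variance $1/(1+h)$. These means differ from the artificial ones by $O(h)$. This again contributes $O(h^2)$ per step, and the claim follows from the chain rule.

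An estimator based on sampled episodes, when fed the artificial actions, is a randomized estimator as in Step 2. Thus $\mathbb Q^{\otimes n}(\mathcal A)\ge1/4$ for some model. The data-processing inequality gives
$$\tfrac14\log\frac1{(\mathbb P^h)^{\otimes n}(\mathcal A)}\le Cnh+\log2 .$$
Since $nh\le1$, the probability of $\mathcal A$ under the sampled law is bounded below. The risk is therefore at least a constant times $\delta^2$. ∎

*Remark.* The drifts $b_\varsigma$ are smooth in $x$ and piecewise continuous in $t$. Mollifying them in time preserves the spatial bounds, and changes the sample law and $\Psi$ arbitrarily little. Theorem 3 therefore also holds over continuous drifts, provided that no modulus of continuity in time is prescribed.

## 5 An Optimal Actor-Critic Algorithm

We now combine the critic of Section 3 with the direction (13). All computations use the observed grid data.

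**Algorithm 1: Offline multiscale actor-critic gradient estimate.**

**Inputs:** $n$ episodes with law $\mathbb P^h$, split into 17 batches; the functions $m,\dot m,g$; the constant $\Lambda$.

**Learning procedure:**

1. From one batch, compute
$$\widehat B_i=\frac{\widehat{\mathbb E}\sum_t\mathbf 1\{\alpha_t=i\}(X_{t+h}-X_t)\,\xi_t^\top}{\widehat{\mathbb E}\sum_th\,\mathbf 1\{\alpha_t=i\}},\qquad\xi_t=a_t-m(t,Z_t),$$
with $0/0=0$. Project $\widehat B_i$ onto the Frobenius ball of radius $\Lambda$, and set $\hat u=\widehat B\dot m$.
2. Starting from $f=g$, apply (7) four times with the parameters (11). After each round, project onto $\mathcal J$ as in the proof of Theorem 1.
3. Apply (7) once with the parameters (12) to obtain $\widetilde J$.
4. Return the average $\widehat\Psi$ of $\mathcal D(\widetilde J,\hat u)$ over the last batch.

**Theorem 4 (Exact minimax rate).** Under Assumption 1, for all $n\ge1$ and $h\le1/n$,
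$$\mathfrak R_0(n,h)\lesssim\begin{cases}n^{-1/2},&d\le6,\\ n^{-4/(d+2)},&d\ge7.\end{cases}$$
Algorithm 1 attains this bound for large $n$. For the benchmark problem (14), the reverse inequality also holds.

*Proof.* The reverse inequality is Theorem 3 with $\beta=0$. For bounded $n$, the upper bound follows from $|\Psi|\lesssim1$. Let $n$ be large.

**Step 1. The action matrices.** Condition on the path up to $t\in\mathcal T$. By Girsanov's theorem and Pinsker's inequality, the laws of the next step given $\xi_t=\xi$ and given $\xi_t=0$ differ by $O(\sqrt h\,|\xi|)$ in total variation. Since $\xi_t$ is centered, $(\int_t^{t+h}b\,ds)\,\xi_t^\top$ has conditional mean $O(h^{3/2})$. A regime change during the step has probability $O(h)$.

Thus $(X_{t+h}-X_t)\xi_t^\top$ has conditional mean $hB_{\alpha_t}+O(h^{3/2})$ and conditional second moment $O(h)$. The numerator of $\widehat B_i$ therefore differs from $B_i$ times the denominator by $O(n^{-1/2}+\sqrt h)$ in $L^2$. The denominator exceeds a positive constant outside an event of probability $O(1/n)$. By (3),
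$$\mathbb E^h|\Psi(\hat u)-\Psi|\lesssim\sum_i\mathbb E^h|\widehat B_i-B_i|\lesssim n^{-1/2}.$$

**Step 2. The remaining batches.** Condition on $\hat u$, and suppose first that the other sixteen batches have the relaxed law. Proposition 2 and Theorem 1 give
$$\mathbb E|\widehat\Psi-\Psi(\hat u)|^2\lesssim h+\mathbb E\langle\omega,J^h-\widetilde J\rangle^2+\frac{1+\mathbb E\|J^h-\widetilde J\|^2}n\lesssim N^{-8}.$$
These batches enter the estimator only through functions of their paths $Z$. By Lemma 1 and the Cauchy–Schwarz inequality, under their actual law,
$$\mathbb E^h|\widehat\Psi-\Psi(\hat u)|\lesssim e^{Cnh/2}N^{-4}\lesssim N^{-4}.$$
Since $n^{-1/2}\le N^{-4}$, the two steps prove the theorem. ∎

## 6 Application: the choice of the decision grid

Refining the grid reduces the discretization bias. It also weakens the effect of each exploratory action. The next result shows that this loss of information can dominate, whichever estimator is used.

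**Proposition 5.** Under Assumption 1, $\mathfrak R_0(n,h)\lesssim\sqrt h+(nh)^{-1/2}$ for all $n$ and $h$. Consequently, for the benchmark problem with $d\ge15$, the mesh $h_n=1/\lceil\sqrt n\,\rceil$ satisfies
$$\frac{\mathfrak R_0(n,h_n)}{\inf_{h\le1/n}\mathfrak R_0(n,h)}\lesssim n^{4/(d+2)-1/4}\longrightarrow0 .$$

*Proof.* We may assume that $h$ is small. Use the sample mean of the REINFORCE variable $G_0\sum_t\dot m(t,Z_t)\cdot\xi_t$. This variable has second moment $O(1/h)$, by the Cauchy–Schwarz and Burkholder inequalities. Its mean is the derivative at $\phi=0$ of the expectation of $G_0$ under (1).

Changing $\phi$ adds the drift $\phi u^h_s$, where $u_s^h=B_{\alpha_s}\dot m(t,Z_t)$ on $[t,t+h)$. By Girsanov's theorem, the same derivative equals $\mathbb E^h[G_0\int u^h\cdot dW]$. In the notation of Lemma 1,
$$dW=dX-\bar b\,ds-\gamma_s^{\xi_t}ds.$$
The integral of $u^h_s\cdot\gamma^{\xi_t}_s$ is $O(\sqrt h)$ in $L^2$. Indeed, $\mathbb E^h|\gamma_s^0|^2\lesssim h$, and the terms containing $\xi_t$ are orthogonal, each of size $O(h)$ in $L^2$.

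The remaining variable $G_0\int u^h\cdot(dX-\bar b\,ds)$ depends only on $Z$ and is bounded in $L^2(\mathbb P)$. By Lemma 1, its means under $\mathbb P^h$ and $\mathbb P$ differ by $O(\sqrt h)$. Its mean under $\mathbb P$ is $\Psi+O(\sqrt h)$ by (3). This proves the first assertion, and the second follows from Theorem 3. ∎

## 7 Conclusions

For periodic regime-switching diffusions with unit noise, bounded drift and linearly entering Gaussian actions, the worst-case error of PG estimation on grids with $h\le1/n$ is of order $n^{-\min\{1/2,4/(d+2)\}}$. Up to dimension six, learning the critic costs only a constant factor, even when the drift has no smoothness. From dimension seven onward, the parametric rate is unattainable. The obstruction is present even when the switching generator and the action matrices are known.

Three questions remain open. The first is whether the lower bound for $\beta\ge1$ is attained when $d\ge7$. The second is the exact rate on coarser grids. The third is the rate when the volatility is unknown or controlled, or when the action enters in an arbitrary way. Our lower bound applies to any such class that contains the benchmark models, but our upper bound does not.

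## References

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 607–694.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123, 529–534.

Hernandez, M., Qing, X., Zhou, M. and Zhu, Y. (2026). Continuous-time policy gradient from discrete data: convergence analysis and model-free algorithms. arXiv:2610.28580.

Jia, Y., Ouyang, D. and Zhang, Y. (2025). Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

Jia, Y. and Zhou, X. Y. (2022a). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *J. Mach. Learn. Res.* 23.

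Jia, Y. and Zhou, X. Y. (2022b). Policy gradient and actor-critic learning in continuous time and space: theory and algorithms. *J. Mach. Learn. Res.* 23.

Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. Preprint.

Munos, R. (2006). Policy gradient in continuous time. *J. Mach. Learn. Res.* 7, 771–791.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

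Romoff, J., Henderson, P., Touati, A., Brunskill, E., Pineau, J. and Ollivier, Y. (2019). Separating value functions across time-scales. *ICML*.

Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: a stochastic control approach. *J. Mach. Learn. Res.* 21.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 229–256.

Yang, J. and Kushner, H. J. (1991). A Monte Carlo method for sensitivity analysis and parametric optimization of nonlinear stochastic systems. *SIAM J. Control Optim.* 29, 1216–1249.

Zhang, M., Li, X. and Zhang, X. (2026). Policy evaluation and policy gradient for continuous-time Markov regime-switching systems. arXiv:2610.31094.
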